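# The variance profile determines the optimal oracle inequality for heteroscedastic IID normal means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider empirical Bayes estimation of $n$ i.i.d. normal means with known variances of bounded ratio. Let $r$ be the total Bayes risk and $K$ the effective number of unit intervals occupied by the prior. We ask for which $\gamma\in(0,1)$ the total regret can be $O(K+K^{1-\gamma}r^\gamma)$, uniformly in the prior and in $n$. We prove a lower bound in terms of a concentration function of the noise levels. We match its exponent whenever two fixed fractions of the noise levels are separated. For quantile designs the answer is $\gamma>1/2$ if the noise levels have a nondegenerate distribution with an atom. It is $\gamma>1/(2+\alpha)$ if their density is of order $(\sigma-\sigma_{\min})^{\alpha-1}$ on an interval. Equal variances require $\gamma>2/3$. For separated noise levels and priors on $[-C\sqrt{\log n},C\sqrt{\log n}]$ with $C$ large, the optimal rate in the root-risk inequality of Jiang (2020) is exactly $(\log n)^{1/4}/\sqrt n$. This rate cannot be attained with equal variances.

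**MSC 2020 subject classifications:** 62C12, 62C20, 62G05.

**Keywords and phrases:** Empirical Bayes, heteroscedasticity, oracle inequality, lower bound.

## 1. Introduction

We study the model
$$X_i\mid\theta_i\overset{\rm ind}{\sim}N(\theta_i,\sigma_i^2),\qquad \theta_i\overset{\rm iid}{\sim}G,\qquad i=1,\dots,n.\tag{1.1}$$
The prior $G$ is unknown. The *design* $1\le\sigma_1\le\dots\le\sigma_n\le b$ is known, and $n\ge3$. With $R_\sigma(G)$ the Bayes risk of one observation at noise level $\sigma$, the total Bayes risk and total regret are
$$r=\sum_iR_{\sigma_i}(G),\qquad {\rm Reg}=\sum_i\mathbb E(\hat\theta_i-\theta_i)^2-r .$$

Jiang [5], extending Jiang and Zhang [6], analyzed the general maximum likelihood empirical Bayes (GMLEB) estimator in this model. For priors on $[-M,M]$ with $M=O(\sqrt{\log n})$, the oracle inequality there reads
$$\sqrt{r+{\rm Reg}}-\sqrt r\le C(\log n)^{5/2}.\tag{1.2}$$
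It gives ratio optimality, ${\rm Reg}/r\to0$, when $r/(\log n)^5\to\infty$. Earlier comparisons with the Bayes risk in the ratio sense appear in [10] and [1].

Soloff, Guntuboyina and Sen [9] obtained heteroscedastic regret bounds that adapt to the number of atoms, up to powers of $\log n$. Sharp worst-case rates are known for equal variances. The minimax total regret is of order $(\log n/\log\log n)^2$ for bounded priors and $(\log n)^2$ for sub-Gaussian priors [8, 2, 7]. Zhang and Volgushev [11] obtained parametric rates for finitely supported priors on a known compact set. The heteroscedastic bounds in [5, 9] depend on the design only through its extremes.

To find how far (1.2) can be improved, we ask for inequalities with no logarithm at all. Put
$$K=\sum_{j\in\mathbb Z}\min\{1,\,nG([j,j+1))\}\ge1,$$
and consider
$$ {\rm Reg}\le A\,(K+K^{1-\gamma}r^\gamma).\tag{1.3}$$
The root-risk form (1.2) corresponds to $\gamma=1/2$. The inequality is most informative when $r/K$ is at most a power of $\log n$, where worst-case regret bounds may exceed the Bayes risk itself.

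We show that the attainable exponents depend on the whole distribution of the noise levels, and that heteroscedasticity helps. Equal variances force $\gamma>2/3$. Two distinct variances in fixed proportions allow exactly $\gamma>1/2$. Uniformly spread noise levels, as in the simulations of [5], allow exactly $\gamma>1/3$. The reason is that a large atom of the prior hides a small one from noisy observations but not from precise ones. The precise observations can therefore calibrate the threshold used for the others.

Our estimator is a theoretical construction, and we do not claim that the GMLEB satisfies these bounds.

Section 2 states the results. Section 3 proves the lower bounds. Section 4 defines the estimator and develops the elements of the oracle inequality, which are assembled in Section 5.

## 2. Main results

Let $\Pi_n$ be the empirical distribution of the $\sigma_i$. For $\beta>0$, call the design *$\beta$-spread* if there are $\sigma_-,\sigma_+\in[1,b]$ with
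$$\sigma_+\ge(1+\beta)\sigma_-,\qquad \Pi_n[1,\sigma_-]\ge\beta,\qquad \Pi_n[\sigma_+,b]\ge\beta .$$

### 2.1. An oracle inequality and its converse

For a window $[s,s+h]$ of noise levels, let
$$w=\Pi_n[s,s+h],\quad V=\Pi_n(-\infty,s+h],\quad U=\Pi_n[s,\infty),$$
$$p=\frac{w}{hV},\qquad q=\frac{U}{h^2V},\qquad B_\gamma(h)=\max_{s:\,w>0}\frac{p}{q^\gamma}.\tag{2.1}$$
Since $p\le1/h$ and $p\le hq$, we always have $B_{1/2}(h)\le1$. Put $h_n=(\log n)^{-1/2}$.

**Theorem 1.** *Let $0<\gamma_0<\gamma<1$. Suppose that the design is $\beta$-spread and that $B_{\gamma_0}(h)\le B$ for $h_n\le h\le1$. Then there is an estimator satisfying (1.3) for every prior $G$, with $A$ depending only on $b,\beta,B,\gamma_0,\gamma$. In particular, every $\gamma>1/2$ is attainable for every $\beta$-spread design.*

**Theorem 2.** *Let $0<\gamma<1$ and $A\ge1$, and take any design in $[1,b]$. If some estimator satisfies (1.3) for all priors with at most three atoms, then*
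$$B_\gamma(h)\log(1/h)\le C(b,\gamma)A^2,\qquad h_n\le h\le1 .$$

The quantities in (2.1) arise as follows. An atom of expected size $e^{1/(2h^2)}$ dominates the observations of noise level $\sigma$ out to distance about $\sigma/h$. Place a second atom, of expected size $1/V$, at distance $s/h$. Only $O(1)$ of its observations are visible, so it cannot be detected reliably. Missing it costs regret $p$, up to a logarithm, while it contributes $O(q)$ to the Bayes risk.

Theorem 1 says that no configuration is essentially worse. Where the local Bayes risk is large, it pays for a nonparametric estimate. Where it is small, the prior consists of sharp atoms and a light remainder. The remainder then matters only near the edge of the region that an atom dominates.

### 2.2. Consequences

**Corollary 1.** *Let $\sigma_i=\Pi^{-1}(i/n)$ for a distribution $\Pi$ on $[1,b]$, $b>1$. Set*

*(i) $\gamma_*=1/2$ if $\Pi$ is nondegenerate and has an atom;*

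*(ii) $\gamma_*=1/(2+\alpha)$ if $\Pi$ has a density between two positive multiples of $(\sigma-1)^{\alpha-1}$ on $(1,b]$, where $\alpha>0$.*

*For $\gamma\in(0,1)$, inequality (1.3) can be attained for all $n$ and $G$ with a fixed $A$ if and only if $\gamma>\gamma_*$.*

*Proof.* Bounded $n$ is covered by $\hat\theta_i=X_i$. For large $n$, both designs are $\beta$-spread with a fixed $\beta$. By Theorems 1 and 2, it suffices to show that $B_{\gamma_*}$ is bounded on $[h_n,1]$ and that $B_\gamma(h_n)\gtrsim1$ for $\gamma\le\gamma_*$.

In (i), use $B_{1/2}\le1$ and a window containing the atom.

In (ii), the window $[1,1+h]$ has $p=1/h$ and $q\asymp h^{-2-\alpha}$, which gives the lower bound. For the upper bound put $u=s+h-1$. If $u\le h$, then $p\le1/h$ and $q\gtrsim h^{-2-\alpha}$. If $h<u\le c$ for a small constant $c$, then $p\lesssim1/u$ and $q\gtrsim u^{-2-\alpha}$. If $u>\max(h,c)$, then $p\lesssim\min(1,q)$. ∎

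The next result gives the optimal form of (1.2).

**Theorem 3.** *Let the design be $\beta$-spread, and let $C(b)\sqrt{\log n}\le M\le n$ with $C(b)$ sufficiently large. With constants depending only on $b$ and $\beta$,*
$$\inf_{\hat\theta}\ \sup_{G([-M,M])=1}\big\{\sqrt{r+{\rm Reg}}-\sqrt r\big\}\asymp\sqrt M .$$
*One estimator attains the upper bound for all such $M$.*

For spread designs, the exponent $5/2$ in (1.2) can thus be lowered to $1/4$ and no further. Ratio optimality then holds once $r/\sqrt{\log n}\to\infty$. Spreadness cannot be dropped from Theorem 1 or Theorem 3.

**Proposition 1.** *Let all $\sigma_i=1$ and let $n$ be large. For every estimator there is a prior with at most three atoms, all in $[-\sqrt{2\log n},\sqrt{2\log n}]$, such that*
$${\rm Reg}\gtrsim\{(1+r)\log\log n\}^{2/3},\qquad \sqrt{r+{\rm Reg}}-\sqrt r\gtrsim(\log n)^{1/4}(\log\log n)^{1/2}.$$

## 3. Lower bounds

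Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, $\nu=nG$ and $F_\tau=\varphi_\tau*\nu$. Let $t_\tau(x)=x+\tau^2F_\tau'(x)/F_\tau(x)$ and $v_\tau(x)$ be the posterior mean and variance. Write $\hat\theta_i=\hat t_i(X_i)$, where the function $\hat t_i$ depends on the other observations. Then
$${\rm Reg}=\frac1n\sum_i\mathbb E\int(\hat t_i-t_{\sigma_i})^2F_{\sigma_i}.\tag{3.1}$$

Suppose that two priors, indexed by $0$ and $1$, are within total variation distance $1/2$ and satisfy
$$\frac1n\sum_i\int\big(\sqrt{F_{0,\sigma_i}}-\sqrt{F_{1,\sigma_i}}\big)^2\lesssim1.\tag{3.2}$$
The two laws of the data then have Hellinger affinity bounded below. Le Cam's two-point argument gives, for every $i$ and $x$,
$$\mathbb E_0(\hat t_i-t_{0,\sigma_i})^2(x)+\mathbb E_1(\hat t_i-t_{1,\sigma_i})^2(x)\gtrsim(t_{0,\sigma_i}-t_{1,\sigma_i})^2(x).\tag{3.3}$$

*Proof of Theorem 2.* Put $d=1/h$ and $\rho=B_\gamma(h)$, and let $s$ attain the maximum in (2.1). Since $\rho\le d$, we may assume that $d$ is large and $\rho\log d\ge1$. From $q\ge pd$ we get $p^{1-\gamma}\ge\rho d^\gamma$, so $\log p\asymp\log d$. Also $q^\gamma\le d\log d$. As $U+V\ge1$, the number $m=1/V$ satisfies $1\le m\le1+q\le d^C$.

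We first control the design outside the window. Let $V_j=\Pi_n(-\infty,s+(j+1)h]$. If $V_j>2V_{j-1}$, the window starting at $s+jh$ has mass at least $V_j/2$, and maximality of $s$ gives $V_j^\gamma\le2V^\gamma$. Hence $V_j\lesssim2^jV$. In the same way $\Pi_n[s-jh,\infty)\lesssim2^jU$. For any fixed $c>0$, therefore,
$$\int e^{-c(\sigma-s)_+^2/h^2}d\Pi_n(\sigma)\lesssim V,\qquad\int e^{-c(s-\sigma)_+^2/h^2}d\Pi_n(\sigma)\lesssim U.\tag{3.4}$$

Let $k=e^{d^2/2}\le\sqrt n$ and $a=sd$. Take $\nu_0=k\delta_0+(n-k)\delta_{-n}$, and obtain $\nu_1$ by moving mass $m$ from $-n$ to $a$. Placing an atom near the detection threshold is a device from [3].

For $|x|\le\sigma d-1$ we have $k\varphi_\sigma(x)\gtrsim e^{cd}\gg m^2$. By subadditivity of the squared Hellinger distance and (3.4), the left side of (3.2) is at most
$$O(1)+m\int\mathbb P\{|N(a,\sigma^2)|>\sigma d-1\}\,d\Pi_n(\sigma)\lesssim1+mV\lesssim1 .$$

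To bound the Bayes risks, use the rule that equals $-n$ below $-n/2$, equals $a$ above $\sigma d+1$, and equals $0$ in between. By (3.4), it shows that $r_0\lesssim1$ and $r_1\lesssim1+md^2U\lesssim q$.

For $\sigma\in[s,s+h]$, consider
$$W_\sigma=\{x>0:\ mp^{-1/2}\le k\varphi_\sigma(x)\le mp^{-1/4}\}.$$
This interval has length of order $(\log d)/d$ and lies within distance $2$ of $a$. On it,
$$F_{0,\sigma}\ge mp^{-1/2},\qquad F_{1,\sigma}\gtrsim m,\qquad t_{0,\sigma}\le0,\qquad t_{1,\sigma}\ge a/2 .$$
Integrating (3.3) over $W_{\sigma_i}$ and summing over the window gives
$$p^{1/2}{\rm Reg}_0+{\rm Reg}_1\gtrsim mwd\log d=p\log d .$$
Since $K\le3$, (1.3) yields $A(p^{1/2}+q^\gamma)\gtrsim p\log d$. Thus $A\gtrsim p^{1/2}\log d$ or $A\gtrsim\rho\log d$. As $\rho\le p$ and $A\ge1$, either implies $A^2\gtrsim\rho\log d$. ∎

*Proof of Proposition 1.* Define $a\sim\sqrt{2\log n}$ by $n\varphi_1(a)=\sqrt a$, and put $m=a/\log a$. Let
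$$G_0=(\delta_{-a}+\delta_a)/2,\qquad G_1=(1-m/n)G_0+(m/n)\delta_0 .$$
Then $F_0(x)=\sqrt a\,e^{-x^2/2}\cosh(ax)$ and $t_0(x)=a\tanh(ax)$. Hence $r_0\lesssim a^{3/2}$ and $r_1\le r_0+ma^2\lesssim a^3/\log a$. Condition (3.2) holds because $\int m\min(1,me^{-a|x|})\,dx\lesssim1$.

On $[1/a,(\log a)/(4a)]$ we have $\sqrt a\lesssim F_0\le a^{3/4}$, $F_1\gtrsim m$, $t_0\ge a/2$ and $t_1=o(a)$. By (3.3),
$${\rm Reg}_0/\sqrt a+{\rm Reg}_1/m\gtrsim a\log a .$$
So ${\rm Reg}_0\gtrsim a^{3/2}\log a$ or ${\rm Reg}_1\gtrsim a^2$. Either case gives both claims. ∎

*Proof of the lower bound in Theorem 3.* This is the standard construction with isolated atoms; compare [7]. For a large constant $L$, let $u_j=M/2+Lj$, $1\le j\le M/(4L)$. Put mass $1/n$ at each $u_j+e_j$, where $e_j\in\{0,1\}$, and the remaining mass at $0$.

The rule $x1\{|x|>M/4\}$ shows that $r\lesssim M$. On $[u_j,u_j+1]$ we have $F_\sigma\gtrsim1$ and $|t_\sigma-u_j-e_j|\le1/4$. Changing one $e_j$ satisfies (3.2). Summing (3.3) over $j$ and averaging over $(e_j)$, we find a prior with ${\rm Reg}\gtrsim M$. ∎

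## 4. Elements of the oracle inequality

Constants may now depend on $b,\beta,\gamma$. With $C_0$ the absolute constant of Lemma 4, set
$$P=6+(2C_0+3)/\gamma,\qquad Q=2P+23,\qquad R=2Q+12 .$$
*Cell* $j$ is the interval $[j,j+1)$. Put
$$k_j=\nu[j,j+1),\quad d(k)=\sqrt{2\log(e+k)},\quad d_j=d(k_j),\quad g(x)=\sum_j\frac{\min(1,k_j)}{(1+|x-j|)^2}.$$
Then $g\lesssim1$ and $\int g\lesssim K$.

### 4.1. The estimator

Use $\hat\theta_i=X_i$ if $i=1$ or $n<2/\beta$, at total cost $O(1)$. Otherwise fix $i$, write $\sigma=\sigma_i$, and omit this subscript from $F,t,v$. Put $\kappa=n/(i-1)$ and $\omega=\kappa/\log^2(e\kappa)$. The average of $\omega$ over $i$ is bounded.

By adding independent Gaussian noise, we form three samples that do not involve $X_i$. From $X_1,\dots,X_{i-1}$ we form an i.i.d. sample at level $\sigma$. From the other observations of level at most $\sigma_-$ we form i.i.d. samples at levels $\sigma_-$ and $\sigma_+$, of size $n'\ge\beta n/2$. Independence between the three samples is not needed. Averaging over the added noise can only reduce the risk.

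**Centres.** Let $\hat N_l$ be the count of the $\sigma_+$-sample in cell $l$. Its mean is $N_l=\int\pi(l-\theta)\,d\nu(\theta)$, where $\pi(u)=(n'/n)\int_u^{u+1}\varphi_{\sigma_+}$. Whenever $\hat N_{l-1}<\hat N_l\ge\hat N_{l+1}>0$, solve
$$\hat k\,\pi(l-\hat c)=\hat N_l,\qquad\hat k\,\pi(l+1-\hat c)=\hat N_{l+1}.\tag{4.1}$$
The solution is unique because $(\log\pi)''<0$. Call $(\hat c,\hat k)$ a *centre* if $|\hat c-l|\le2$. Then $\hat k\asymp\hat N_l$, and each unit interval contains $O(1)$ centres.

A centre *reaches* $x$ if $|x-\hat c|\le\sigma d(\hat k)+1$. Let $D=D(x)\ge2$ be the least power of two that is at least $d(\hat k)$ for every centre reaching $x$. Always $D\lesssim\sqrt{\log n}$.

**A default rule.** Let $\mathcal C$ be the set of centres with $\hat k\ge D^Q$ and $|\hat c-\lfloor x\rfloor|\le3bD$. Define
$$\tilde F(y)=D^{-R}+\sum_{\mathcal C}\hat k\,\varphi_\sigma(y-\hat c),\qquad\tilde t(x)=x+\sigma^2\tilde F'(x)/\tilde F(x).$$

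**A confidence set.** For a prior $H$, let $F_H=n\varphi_\sigma*H$, with posterior mean $t_H$. Define
$$\Delta_H=\sup\frac{|\hat N(I)^{1/2}-N_H(I)^{1/2}|}{\log(e+N_H(I))},\qquad\Lambda_H=\max\{\Delta_H,\ \log(e+|t_H(x)-x|)\}.$$
The supremum is over the samples at levels $\sigma$ and $\sigma_-$ and over intervals $I$ with endpoint $x$. Here $\hat N(I)$ is the observed count and $N_H(I)$ is its mean under $H$. Let
$$\lambda=\max\{3\log D,\ 2\inf_H\Lambda_H\},\qquad\mathcal H=\{H:\Lambda_H<\lambda\}.$$

Put $\Gamma=\exp(\log^3D)$ and $F_*=\sum_{\mathcal C,\,\hat k\ge\Gamma}\hat k\,\varphi_\sigma(\cdot-\hat c)$. Call $H$ *compatible* if, for some measure $\zeta_H$ of mass at most $\Gamma^2$, the function $e_H=F_H-F_*-\varphi_\sigma*\zeta_H$ satisfies
$$|e_H|+|e_H'|<\Gamma^{-1/4}(1+F_*)\quad\text{on }[x-\tfrac14,x+\tfrac14].\tag{4.2}$$
If $\mathcal H$ has compatible members, discard its other members.

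**The estimate.** Let $\hat t(x)$ be the projection of $\tilde t(x)$ onto the closed convex hull of $\{t_H(x):H\in\mathcal H\}$, and set $\hat\theta_i=\hat t(X_i)$. The set $\mathcal H$ is weakly open, so a countable dense family of priors suffices and $\hat t$ is measurable.

The floor $D^{-R}$ is a local version of the regularization in [10, 6]. The projection is in the spirit of limited translation [4].

Write $z=t(x)-x$, $\tilde z=\tilde t(x)-x$ and $\mathcal L(x)=F(x)(\hat t(x)-t(x))^2$.

### 4.2. A bound valid at every point

**Lemma 1.** *Let $f$ be the convolution of $\varphi_\sigma$ with a positive measure, and assume $0<f<\infty$.*

*(a) $|f(y+\mathrm iu)|\le e^{u^2/2}f(y)$ for real $y,u$.*

*(b) Let $0<\delta\le u\le1$ and $f^u=\max\{f(x),f(x\pm u)\}$. Then $f(x)\lesssim u^{-1}\int_{x-u}^{x+u}f$, and*
$$\sup_{|y-x|\le\delta}f(y)\lesssim f(x)\Big(\frac{f^u}{f(x)}\Big)^{\delta/u},\qquad\frac{|f'(x)|}{f(x)}\lesssim\frac1u\log\frac{ef^u}{f(x)}.$$

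*(c) For a unit interval $J$ and $T\ge2$, $\int_J|f'/f|\,1\{1/T\le f\le T\}\lesssim\log T$.*

*(d) If $|y-x|\le1/4$, then $\varphi_\sigma(y-\theta)\lesssim e^{-c|\theta-x|}\max_\pm\varphi_\sigma(x\pm\frac12-\theta)$.*

*Proof.* Parts (a) and (d) follow from the formula for $\varphi_\sigma$. The function $\log f(y)+(y-x)^2/(2\sigma^2)$ is convex, which gives (b). It has at most two monotone pieces, which gives (c). ∎

Polynomial approximation was used to pass from densities to their derivatives in [2] and, locally, in [7]. We need a one-sided version.

**Lemma 2.** *Let $I$ be a real segment of length $\delta$ with endpoint $x$. Suppose that $\Phi$ is analytic and bounded by $T$ on the complex $\delta$-neighbourhood of $I$, and that $|\Phi|\le\eta$ on $I$. Then*
$$|\Phi^{(j)}(x)|\lesssim\eta\{\delta^{-1}\log^2(e+T/\eta)\}^j,\qquad j=1,2 .$$

*Proof.* Rescale to $\delta=1$. The Chebyshev coefficients of $\Phi$ decay geometrically, so a truncation of degree $O(\log(e+T/\eta))$ is within $\eta$ of $\Phi$ in $C^2(I)$. Apply Markov's polynomial inequality to it. ∎

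Define
$$\Xi=1+\sup_l\frac{|\hat N_l^{1/2}-N_l^{1/2}|}{1+|l-x|},\qquad\Omega=\Xi+e^{\Delta_G},\qquad\ell=\log\{e+F(x-\tfrac12)+F(x+\tfrac12)\}.$$

**Lemma 3.** *Each moment of $\Omega$ is bounded, uniformly in $x,i,n,G$.*

*Proof.* For a binomial count with mean $N$, Chernoff's bound gives $\mathbb P(|\hat N^{1/2}-N^{1/2}|>u)\le2e^{-u^2}$. A union bound handles $\Xi$. For $\Delta_G$, take a union bound over the two half-lines and the intervals for which $N_G(I)^{1/2}$ is an integer. Monotonicity extends the result to all $I$ at additive cost $1$. Thus $\Delta_G$ has a uniform Gaussian tail. ∎

The definitions give two further facts. First,
$$|\hat t(x)-x|\le e^\lambda\le D^3+\Omega^2+(e+|z|)^2.\tag{4.3}$$
Second, let $H\in\mathcal H$ and $\lambda'=\max(\lambda,\Delta_G)$. Then $|N_H^{1/2}-N_G^{1/2}|\le2\lambda'\log(e+\max(N_H,N_G))$. Solving this inequality gives
$$|N_H(I)-N_G(I)|\lesssim\lambda'^4\log^2(e+N_G(I))\,\{1+N_G(I)^{1/2}\}.\tag{4.4}$$
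We shall also use the identity
$$t_H-t=\{\sigma^2(F_H'-F')-z(F_H-F)\}/F_H\quad\text{at }x.\tag{4.5}$$

**Lemma 4.** *There is an absolute constant $C_0$, not depending on $P,Q,R$, such that $\mathcal L(x)\lesssim\omega\,g(x)(\Omega+D+\ell)^{C_0}$.*

*Proof.* Write $Y=\Omega+D+\ell$ and $F^+=\max\{F(x),F(x\pm\frac14)\}$. By Lemma 1(d), cell $j$ contributes at most $C\min(k_j,e^\ell)e^{-c|x-j|}$ to $F^+$. Splitting the sum at $|x-j|=C\ell$ gives
$$\min(1,F^+)\lesssim\ell^2g(x).\tag{4.6}$$

Suppose $F(x)\le1$. By Lemma 1(b), $F^+\lesssim e^\ell$ and $|z|\lesssim\log(eF^+/F(x))$. Then (4.3) gives $\mathcal L\lesssim Y^6\min(1,F^+)$, and (4.6) finishes this case.

Suppose $F(x)>1$, and put $\delta=1/(2\ell)$. Then $|z|\lesssim\ell$, $\lambda'\lesssim Y$, and $F\lesssim F(x)$ on $[x-\delta,x+\delta]$. By (4.3), $\mathcal L\lesssim F(x)Y^6\lesssim e^\ell Y^6$.

We claim that also $\mathcal L\lesssim\kappa Y^C$. If $\delta F(x)\ge\kappa$, then (4.4) bounds $\Phi(y)=\int_x^y(F_H-F)$ by $CY^C\sqrt{\kappa\delta F(x)}$ for $|y-x|\le\delta$. By Lemma 1(a,b), $|\Phi|\lesssim Y^C\delta F(x)$ on the complex $\delta/4$-neighbourhood of $[x,x+\delta/4]$. Lemma 2 gives
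$$|F_H-F|(x)+|F_H'-F'|(x)\le T\sqrt{\kappa F(x)},\qquad T=CY^{C'}\ge1,$$
with $C'$ absolute. If $\delta F(x)\ge4\kappa T^2$, the claim follows from (4.5). Otherwise it follows from $\mathcal L\lesssim F(x)Y^6$.

Finally, $\min(\kappa,e^\ell)\lesssim\omega\ell^2$, and $1\lesssim\ell^2g(x)$ by (4.6). ∎

### 4.3. Priors with small local Bayes risk

Write $F_+,t_+,v_+$ for the quantities at level $\sigma_+$. Let
$$Z_j=[j-3d_j^3,\ j+3d_j^3],\qquad r_j=\int_{Z_j}v_+F_+ .$$
Call cell $j$ *tight* if $r_j\le d_j^P$, and *loose* otherwise. For a centre, put $\Xi_c=\Xi\,(1+|\hat c-x|)$.

If two parts of $\nu$ at distance at least $u$ from each other contribute $A_1$ and $A_2$ to $F_\tau(y)$, then
$$v_\tau(y)F_\tau(y)\ge u^2\min(A_1,A_2)/4.\tag{4.7}$$

**Lemma 5.** *(a) There are constants $C,L_0$ such that every centre with $\hat k\ge C\Xi_c^2$ lies within $L_0$ of a cell $j$ with $k_j\asymp\hat k$.*

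*(b) Let $j$ be tight, with $d=d_j$ large, $|x-j|\le d^3/2$ and $\Xi\le d$. For a centre with $|\hat c-x|\le2d^3$ and $\hat k\ge d^{Q-1}$, let its* core *$\nu_c$ be the restriction of $\nu$ to $[\hat c-1/d,\hat c+1/d]$. These cores are disjoint, and*
$$|\nu_c(\mathbb R)-\hat k|+\Big|\int(\theta-\hat c)\,d\nu_c\Big|+d\int(\theta-\hat c)^2d\nu_c\lesssim\Xi_c\sqrt{\hat k}.\tag{4.8}$$
*Moreover, a cell $l$ within $d^3$ of $x$ with $k_l\ge2d^{Q-1}$ has all but $O(d^{P+2})$ of its mass in the core of one such centre, and that centre has $\hat k\ge k_l/2$.*

*Proof.* (a) Let $l$ be the cell in (4.1). For large $C$, we have $N_l\asymp\hat k$ and $N_{l-1}+N_{l+1}\le3N_l$. For large $|u|$, $\pi(u-1)+\pi(u+1)\ge6\pi(u)$. So at least half of $N_l$ comes from mass within a bounded distance of $l$. Conversely, every cell at a bounded distance has $k_j\lesssim N_l$.

(b) Put $L=L_0+10$. Take any cell $l$ within $2d^3+L$ of $x$ with $k_l\ge d^{Q-2}$. Each unit interval in $Z_j$ contains a point $y$ with $v_+(y)F_+(y)\le d^P$. Choose such a point in cell $l$ and let $c=t_+(y)$. Then $c$ is within $1$ of the cell, and
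$$\int_{|\theta-c|\le L}(\theta-c)^2d\nu\lesssim d^P.\tag{4.9}$$

Choose two more such points, one on each side of $c$, at distance between $L+2$ and $L+3$. At both, $|t_+-c|\le1/2$, because mass much larger than $d^P$ lies within $1/4$ of $c$. Since $t_+$ is monotone, the same holds between them. On that interval, the mass outside $[c-1,c+1]$ contributes at most $4v_+F_+$ to $F_+$.

Let $k$ and $\bar c$ be the mass and mean of $\nu$ on $[c-1,c+1]$. Taylor's formula now gives $N_{l'}=k\pi(l'-\bar c)+O(d^P)$ for $|l'-c|\le L+1$. Since $\sqrt k\ge d^{P+10}$,
$$\hat N_{l'}=k\pi(l'-\bar c)\{1+O(\eta)\},\qquad\eta=\Xi\,(1+|c-x|)/\sqrt k\lesssim d^{-P-6}.$$
Because $(\log\pi)''<0$, the ratios of successive counts are strictly decreasing in this range. So the range contains exactly one local maximum, and inverting (4.1) gives $|\hat c-\bar c|+|\hat k/k-1|\lesssim\eta$.

By (4.9), only $O(d^{P+2})$ of the mass within $L$ of $c$ lies outside the core. This proves (4.8) for that centre, and also the last assertion. By (a), every centre in the statement arises in this way. Uniqueness of the local maximum gives disjointness. ∎

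If such a centre has $u=|\hat c-x|\ge\sigma d(\hat k)+1$, then $\hat k\le e^{(u-1)^2/(2\sigma^2)}$. Consequently
$$\int\varphi_\sigma(y-\theta)\,d\nu_c(\theta)\lesssim e^{-cu},\qquad|y-x|\le1/2.\tag{4.10}$$

Fix a sufficiently large constant $C_*$. Call $x$ *regular* if $D+\ell>C_*\Omega^4$ and there is no loose cell $j$ with $x\in Z_j$ and $D+\ell\le20d_j^2$.

**Lemma 6.** *At a regular point, $\ell\le D^2$. Some centre, called* leading*, reaches $x$ and has $d(\hat k)>D/2$. It lies within $L_0$ of a tight cell $j$ with $k_j\asymp\hat k$, and Lemma 5(b) applies to $j$.*

*Proof.* Suppose $\ell>D^2$, so that $\ell$ is large. For one of $y=x\pm\frac12$, some cell $j$ contributes at least $ce^\ell(1+|x-j|)^{-2}$ to $F(y)$. Then $k_j\gtrsim e^{\ell+c|x-j|^2}$, so $d_j^2\ge\ell$ and $|x-j|\lesssim d_j$. By regularity, $j$ is tight and $\Xi\le d_j$.

Lemma 5(b) gives a centre with $\hat k\ge k_j/2$. It has $d(\hat k)>D$, so it does not reach $x$. By (4.10), cell $j$ contributes at most $C(e^{-cu}+d_j^{P+2}e^{-cu^2})$ to $F(y)$, where $u\asymp|x-j|\gtrsim d_j$. This is a contradiction.

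Hence $\ell\le D^2$, so $D$ is large and a leading centre exists. Lemma 5(a) supplies $j$, with $D/3\le d_j\le2D$. Regularity makes $j$ tight and gives $\Omega\le D/3$. ∎

### 4.4. The loss at regular points

At a regular point, take $d=d_j$ from Lemma 6 and write
$$\nu=\sum_{\mathcal C}\nu_c+\nu'+\nu''.$$
Here $\nu'$ is the mass within $d^3$ of $x$ that lies outside all cores with $\hat k\ge D^Q$. The measure $\nu''$ consists of the cores outside $\mathcal C$ and the more distant mass. Those cores do not reach $x$ and are at distance at least $2bD$. Lemma 5(b), (4.10) and Lemma 1(d) give
$$\nu'(\mathbb R)\le D^{Q+4},\qquad\int(1+|\theta-x|)^2\varphi_\sigma(y-\theta)\,d\nu''\lesssim e^{-cD}\quad(|y-x|\le\tfrac14).\tag{4.11}$$

Put
$$u_D=(\log D)^{2/3},\qquad\mu(x)=\int_{|\theta-x|\le u_D}\varphi_\sigma(x-\theta)\,d\nu',\qquad S^2=1+z^2+\tilde z^2 .$$
Call a regular point an *edge point* if $D^{-R}\le F(x)\le D^R$. Write $\preceq$ for an inequality that holds up to a factor $C(\log D)^C$.

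**Lemma 7.** *At a regular point,*
$$\mathcal L\lesssim\Omega^2g+(\omega g)^{1-\gamma}(vF)^\gamma+\mathcal E,$$
*where $\mathcal E=0$ away from edge points and $\mathcal E\preceq S^2\min(\mu,\kappa)$ at edge points.*

*Proof.* Lemma 6 gives $g(x)\gtrsim D^{-2}$. If $F(x)<D^{-R}$, then (4.3) and Lemma 1(b) give
$$\mathcal L\lesssim F\{D^2+\log(1/F)\}^4\lesssim D^{-2}.$$
Assume from now on that $F(x)\ge D^{-R}$.

**Step 1: the true prior belongs to $\mathcal H$.** By (4.11), $|z|\lesssim D$; also $|\tilde z|\lesssim D$. Thus $\Lambda_G<\lambda\le6\log D$. Take $\zeta_G$ to be $\nu'$ plus the cores in $\mathcal C$ with $\hat k<\Gamma$. By (4.8), (4.11) and Taylor's formula, the left side of (4.2) is at most $D^C\Gamma^{-1/2}F_*+Ce^{-cD}$. So $G$ is compatible.

It follows that every member of $\mathcal H$ is compatible, and that
$$|\hat t-t|\le\min\Big\{|\tilde t-t|,\ \sup_{H\in\mathcal H}|t_H-t|\Big\}.\tag{4.12}$$

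**Step 2: the default rule.** Let $\psi(\theta)=(\theta-\tilde t)\varphi_\sigma(x-\theta)$. Then
$$F\,(t-\tilde t)=\sum_{\mathcal C}\Big\{\int\psi\,d\nu_c-\hat k\psi(\hat c)\Big\}+\int\psi\,d\nu'+\int\psi\,d\nu''+D^{-R}\tilde z .$$
We square each of the four terms and divide by $F$. The last two contribute $O(D^{-2})$.

By (4.8) and Taylor's formula, each summand in the first term is at most
$$C\,\Xi_c\sqrt{\hat k}\,\varphi_\sigma(x-\hat c)(1+D|\hat c-\tilde t|)$$
in absolute value. We have $\sum_{\mathcal C}\hat k\varphi_\sigma(x-\hat c)\lesssim F$ and $\Xi_c\lesssim D^2$. On a core, $1+D|\hat c-\tilde t|\lesssim1+D|\theta-\tilde t|$. By Cauchy–Schwarz, the first term therefore contributes at most a constant times
$$\sum_{\mathcal C}\Xi_c^2\varphi_\sigma(x-\hat c)(1+D|\hat c-\tilde t|)^2\lesssim\Omega^2g+D^{6-Q}F\{v+(t-\tilde t)^2\}.$$
The part involving $(t-\tilde t)^2$ is absorbed on the left.

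If $F>D^R$, the second term contributes $O(D^{2Q+10-R})=O(D^{-2})$. At an edge point it contributes at most
$$\int(\theta-\tilde t)^2\varphi_\sigma(x-\theta)\,d\nu'\lesssim u_D^2S^2\mu+D^{-2}.$$

Lemma 4 also gives $\mathcal L\lesssim\omega gD^{2C_0}$. By the choice of $Q$,
$$\min\{D^{6-Q}vF,\ \omega gD^{2C_0}\}\le(\omega g)^{1-\gamma}(vF)^\gamma .$$
It remains to prove $\mathcal L\preceq\kappa S^2$ at edge points. It is enough to show that, if $F(x)\ge\kappa$, every $H\in\mathcal H$ satisfies
$$|F_H-F|(x)+|F_H'-F'|(x)\preceq\sqrt{\kappa F(x)}.\tag{4.13}$$
Indeed, if $F(x)/\kappa$ exceeds a suitable power of $\log D$, we then apply (4.5). Otherwise (4.12) gives $\mathcal L\le2FS^2\preceq\kappa S^2$.

**Step 3: the case $\sigma^2\ge(1+\beta)\sigma_-^2$.** Let $\tau^2=\sigma^2-\sigma_-^2\ge\beta$, so that $F=\varphi_\tau*F_{\sigma_-}$. For the $\sigma_-$-sample, the interval between $x$ and $x+y$ has mean count at most $F(x)/\varphi_\tau(y)$. Let $\Phi(y)=\int_x^{x+y}(n\varphi_{\sigma_-}*H-F_{\sigma_-})$. By (4.4),
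$$|\Phi(y)|\preceq(1+y^4)\sqrt{F(x)/\varphi_\tau(y)} .$$
Integration by parts bounds the left side of (4.13) by $\int(|\varphi_\tau'|+|\varphi_\tau''|)|\Phi|\preceq\sqrt{F(x)}$.

**Step 4: the case $\sigma^2<(1+\beta)\sigma_-^2$.** Now $\sigma_+^2\ge(1+\beta)\sigma^2$. At any edge point, the leading centre satisfies
$$\big||x-\hat c|-\sigma d(\hat k)\big|\le1,\tag{4.14}$$
since a smaller distance would give $F(x)\gtrsim e^{cD}$. By symmetry, suppose that $\hat c<x$.

No centre to the right of $x$ with $\hat k\ge\Gamma$ can reach $x$. If one did, both its core and the leading core would contribute at least $\Gamma^c$ to $F_+$ throughout $[x,x+1]$. By (4.7), this contradicts tightness.

Let $\delta=\log^{-2}D$ and $y\in[x,x+\delta]$. For $\theta\le x+\log^2D$ we have $\varphi_\sigma(y-\theta)\lesssim\varphi_\sigma(x-\theta)$. The remaining mass contributes $o(D^{-R})$ to $F(y)$, by $\zeta_G(\mathbb R)\le\Gamma^2$, (4.10) and (4.11). Hence $F_*\lesssim F\lesssim F(x)$ on $[x,x+\delta]$, and the errors in (4.2) are at most $1$ there.

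Consider $\Phi(y)=\int_x^y\varphi_\sigma*(\zeta_H-\zeta_G)$. By (4.4), $|\Phi|\preceq\sqrt{\kappa F(x)}$ on $[x,x+\delta]$. It is entire, and is $O(\Gamma^2)$ on the complex $\delta$-neighbourhood of that segment. Lemma 2 and (4.2) give (4.13). ∎

## 5. Proofs of the upper bounds

*Proof of Theorem 1.* By (3.1), we must integrate $\mathbb E\mathcal L$ over $x$ and average over $i$.

**Step 1: all terms except $\mathcal E$.** By Lemmas 3 and 4, the points with $D+\ell\le C_*\Omega^4$ contribute $O(K)$.

By Lemma 4, the other irregular points contribute at most a constant times
$$\sum_{j\ \rm loose,\ k_j\ge1}d_j^{2C_0+3}\le\sum_{k_j\ge1}(r_jd_j^{-6})^\gamma\lesssim K^{1-\gamma}\{nR_{\sigma_+}(G)\}^\gamma .$$
Here we used Hölder's inequality and $\sum_jd_j^{-6}1_{Z_j}(x)\lesssim\sum_j(1+|x-j|)^{-2}\lesssim1$. The Bayes risk increases with the noise level, so $nR_{\sigma_+}(G)\le r/\beta$.

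At regular points, apply Lemma 3 and Hölder's inequality to the first two terms of Lemma 7. Altogether,
$${\rm Reg}\lesssim K+K^{1-\gamma}r^\gamma+\frac1n\sum_{i\ge2}\mathbb E\int\mathcal E .\tag{5.1}$$

**Step 2: the noise levels that have an edge in a given cell.** Fix a cell $J$ and a dyadic value $D$. On the part of $J$ with this value of $D$, the function $\tilde F$ does not depend on $x$. It is a Gaussian mixture, with the floor coming from Lebesgue measure. At edge points, $F$ and $\tilde F$ lie in $[D^{-R},CD^R]$, and $S\lesssim D$. Lemma 1(c) gives, for every realization,
$$\int_{\text{edge points in }J\text{ with scale }D}S^2\lesssim D\log D.\tag{5.2}$$

By (4.14) and Lemma 6, such an edge point can exist only if there are $x\in J$ and a tight cell $j$ with
$$F_\sigma(x)\le D^R,\qquad D/3\le d_j\le2D,\qquad\big||x-j|-\sigma d_j\big|\le C.\tag{5.3}$$
This condition on $\sigma$ is deterministic. If it holds for $\sigma$, then cell $j$ makes $F_\tau\gtrsim e^{cD}$ throughout $J$ for every $\tau\in(\sigma+C_1/D,b]$, where $C_1$ is a large constant. So all levels satisfying (5.3) lie in one window $[s,s+h]$ with $h=C_1/D$. We choose $C_1$, and then $C_*$, large enough that $h_n\le h\le1$. Let $w,V,U,p,q$ refer to this window.

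**Step 3: charging the light mass to all noisier observations.** Let $\sigma\in[s,s+h]$, let $x\in J$ be an edge point, and let $\tau\ge s$ be a level of the design. Consider $y$ at distance between $C_1+3$ and $C_1+4$ from $x$, on the side of the leading centre.

The leading core contributes at least $ce^{cD}\ge\nu'(\mathbb R)$ to $F_\tau(y)$. The part of $\nu'$ within $u_D$ of $x$ contributes at least $e^{-Cu_D}\mu(x)$. These two parts are at least $D/4$ apart. By (4.7), for every $\varepsilon>0$,
$$\mu(x)\le C_\varepsilon D^{\varepsilon-2}\int_{J^+}v_\tau F_\tau,\tag{5.4}$$
where $J^+$ is the $(C_1+4)$-neighbourhood of $J$.

Put $\bar r_J=n^{-1}\sum_l\int_{J^+}v_{\sigma_l}F_{\sigma_l}$, so that $\sum_J\bar r_J\lesssim r$. Averaging (5.4) over the levels $\sigma_l\ge s$ gives
$$\mu\lesssim D^{\varepsilon-2}\,\bar r_J/U .$$
Let $K_J$ be the sum of $\min(1,k_l)$ over the cells within $u_D+1$ of $J$. Then $\min(1,\mu)\le K_J$ and $\sum_JK_J\lesssim u_DK$. In particular,
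$$\min(\mu,\kappa)\le\mu^\gamma(\kappa K_J)^{1-\gamma}.$$

**Step 4: summation.** The indices in the window satisfy $n(V-w)<i\le nV$. Hence
$$\frac1n\sum_{i\ge2:\ \sigma_i\in[s,s+h]}\kappa^{1-\gamma}\lesssim V^\gamma-(V-w)^\gamma\le wV^{\gamma-1}.$$
Together with (5.2) and Step 3, this bounds the contribution of $(J,D)$ to (5.1) by a constant times
$$D^{1-2\gamma+2\varepsilon}\,wV^{\gamma-1}U^{-\gamma}K_J^{1-\gamma}\bar r_J^{\,\gamma}\asymp D^{2\varepsilon}\,\frac p{q^\gamma}\,K_J^{1-\gamma}\bar r_J^{\,\gamma}.$$

If $q\ge D^{1/2}$, the hypothesis gives $p/q^\gamma\le BD^{-(\gamma-\gamma_0)/2}$. Otherwise $p/q^\gamma\le hq^{1-\gamma}\lesssim D^{-1/2}$. Take $\varepsilon=(\gamma-\gamma_0)/8$. By Hölder's inequality, the sum over $J$ is at most $CD^{-\varepsilon}K^{1-\gamma}r^\gamma$. Summing over dyadic $D$ completes the proof. ∎

*Proof of the upper bound in Theorem 3.* Use the estimator with $\gamma=1/2$. The bounds (5.1)–(5.4) require only that the design is spread, and $K\le2M+2$.

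Two tight cells with $d_j,d_{j'}\in[D/3,2D]$ cannot satisfy $3\le|j-j'|\le D/4$. Otherwise (4.7) would give $v_+F_+\gtrsim e^{cD^2}$ on a unit interval around their midpoint. Since $D\lesssim\sqrt{\log n}\lesssim M$, there are $O(M/D)$ such cells. By (5.3), for fixed $i$ and $D$ only $O(M/D)$ cells $J$ contain edge points.

Now use $\min(\mu,\kappa)\le\sqrt{\mu\kappa}$, (5.2), and (5.4) with $\tau=\sigma_i$ and $\varepsilon=1/4$. Cauchy–Schwarz over $J$ gives
$$\int\mathcal E\lesssim\sum_DD^{1/4}\{(M/D)\,\kappa\,nR_{\sigma_i}(G)\}^{1/2}\lesssim\{M\kappa\,nR_{\sigma_i}(G)\}^{1/2}.$$

As $i$ increases, $\kappa$ decreases and $R_{\sigma_i}(G)$ increases. The average of $\sqrt\kappa$ is bounded. By Chebyshev's sum inequality and Jensen's inequality, the average of the last display is $O(\sqrt{Mr})$. Thus (5.1) gives ${\rm Reg}\lesssim M+\sqrt{Mr}$, and so $\sqrt{r+{\rm Reg}}-\sqrt r\lesssim\sqrt M$. ∎
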